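\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator{\Tr}{Tr}
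\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\adj}{adj}

\title{How Many Samples is a Power Iteration Worth?\\ Tight Tradeoffs for Stochastic PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced algorithms for PCA mix two kinds of access to the data: individual data points, and exact power iterations. We determine the rate of exchange between them. For $n$ points in the unit ball and an eigengap $\lambda$, an algorithm with $p$ block power iterations of width $k$ needs to read $\min\{n,1/(kp^5\lambda^2)\}$ points to find the leading eigenvector, and this many suffice, up to logarithmic factors. This holds until $kp^3$ reaches about $1/\lambda$. The lower bound applies to all randomized algorithms. It shows that the $1/\lambda^2$ sample requirement of VR-PCA cannot be avoided with polylogarithmically many power iterations. We also show that the bound persists arbitrarily close to the optimum, where the problem is known to be strongly convex.
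\end{abstract}

\section{Introduction}

Let $X=(\bx_1,\ldots,\bx_n)$ be a $d\times n$ matrix whose columns have norm at most $1$. We are interested in finding its top left singular vector, that is, the solution $\bv_1$ of
\begin{equation}\label{eq:problem}
\max_{\bw:\norm{\bw}=1}\bw^\top A\bw,\qquad A=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top,
\end{equation}
when the two largest eigenvalues of $A$ differ by at least $\lambda$.

Deterministic methods for this problem, such as the power and Lanczos methods, see the data through exact products with $A$. Stochastic methods see one column at a time. The VR-PCA algorithm \cite{shamir15} does both. From a warm start, it reaches accuracy $\epsilon$ with $\Ocal(\log(1/\epsilon))$ exact products and $\Ocal(\lambda^{-2}\log(1/\epsilon))$ sampled columns. In the convex problem of solving a linear system in $A+\lambda I$, the same technique needs only $\Ocal(\lambda^{-1}\log(1/\epsilon))$ columns \cite{jz13}.

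In \cite{shamir16}, Shamir asked whether the quadratic dependence on $1/\lambda$ is necessary, and made three contributions that motivate ours. He analyzed a block version of VR-PCA, in which each exact product involves $k$ vectors. He observed that one exact power iteration can substantially improve the guarantees of the stochastic steps that follow it. Finally, he showed that the negative Rayleigh quotient is strongly convex on a suitable set near $\bv_1$. Together these suggest a quantitative question: \emph{how many samples is an exact power iteration worth?} In particular, is it better to make power iterations wider or more numerous, and does the answer change near the optimum?

Later work gives partial information. Shift-and-invert methods \cite{gh15,garber16} remove the need for a warm start and improve the runtime. With polylogarithmically many exact products, their guarantees are still quadratic in $1/\lambda$. The closest result we know is due to Garber, Shamir and Srebro \cite{gss17}. Working in a distributed setting, they use $T$ samples as a preconditioner, and need $\tilde\Ocal((T\lambda^2)^{-1/4})$ exact products. Lower bounds are known when only samples are available (e.g. \cite{garber16}), and when only matrix-vector products are available \cite{ser18,bhsw20,bcw22,zhang26}. The latter are at most the dimension of the hard instance, while the number of samples at issue here can be far larger than the dimension. Separate budgets for exact and stochastic gradients have been considered in convex optimization \cite{mj13}, but we are not aware of a lower bound for PCA with both kinds of access.

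Our contributions are as follows, where $p$ is the number of block power iterations and $k$ is their width:
\begin{itemize}
\item We show that $\tilde\Ocal(1/(kp^5\lambda^2))$ columns suffice when $kp^3\le1/\lambda$ (Section~\ref{sec:alg}). Thus, width reduces the number of samples linearly, while the number of iterations enters with a fifth power. For $k=1$, this improves the exponent $1/4$ of \cite{gss17} to $1/5$.
\item Our main result is a matching lower bound, for arbitrary randomized algorithms with unlimited computation (Section~\ref{sec:lower}). It holds for every $n$ above roughly $kp$: when $n$ is smaller than $1/(kp^5\lambda^2)$, essentially the entire matrix must be read. The proof constructs a distribution over data matrices for which the posterior of $\bv_1$, given both columns and products, can be computed in closed form.
\item We show that the lower bound continues to hold, up to logarithmic factors, for improving an arbitrarily good warm start by a constant factor (Section~\ref{sec:local}). So local strong convexity does not give PCA the sample requirements of a convex problem.
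\end{itemize}

\section{Some Preliminaries and Notation}\label{sec:prelim}

Vectors are written in bold, and $\norm{\cdot}$ is the Euclidean norm for vectors and the spectral norm for matrices. The eigenvalues of $A$ are $s_1\ge s_2\ge\ldots\ge s_d$. For $\lambda\in(0,1)$, let $\Xcal(d,n,\lambda)$ be the set of $d\times n$ matrices with $\max_i\norm{\bx_i}\le1$ and $s_1-s_2\ge\lambda$. For such matrices, $\Tr(A)\le1$ and $s_1\ge\lambda$. We write
\[
L=\log(e/\lambda),
\]
and use $c,C$ for positive numerical constants which may change from line to line.

A \emph{$(T,p,k)$-algorithm} is a randomized algorithm which knows $d,n,\lambda$, and accesses $X$ in two ways. It may \emph{read} at most $T$ columns of its choice. It may also perform at most $p$ \emph{passes} (block power iterations), in each of which it chooses $W\in\reals^{d\times k}$ and receives $AW$. Reads and passes can be adaptive and interleaved, and computation is free. The algorithm \emph{solves PCA} if for every $X\in\Xcal(d,n,\lambda)$, with probability at least $2/3$, it returns a unit vector $\bw$ with $\inner{\bw,\bv_1}^2\ge1/2$. For $p,k\ge1$, we let $T^*(p,k)$ be the least $T$ for which this is possible. Note that $k$ is only the width of a pass: the goal is always a single eigenvector.

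The \emph{Ritz vector} of a symmetric matrix $B$ on a subspace is a unit vector in that subspace maximizing $\bw^\top B\bw$. It can be computed from the product of $B$ with a spanning set. Suppose that $B\succeq0$ has leading eigenvector $\bv$ and eigengap at least $\gamma\norm{B}$. Then every unit vector $\bw$ satisfies
\begin{equation}\label{eq:ray}
\gamma\norm{B}\left(1-\inner{\bw,\bv}^2\right)\le\norm{B}-\bw^\top B\bw\le\norm{B}\left(1-\inner{\bw,\bv}^2\right).
\end{equation}
We will also use the standard Chebyshev bound for the Lanczos method \cite{gvl}: for a unit vector $\by$, the Ritz vector $\bw$ of $B$ on $\mathrm{span}\{\by,B\by,\ldots,B^h\by\}$ satisfies
\begin{equation}\label{eq:lanczos}
\norm{B}-\bw^\top B\bw\le4\norm{B}\,e^{-2h\sqrt\gamma}/\inner{\by,\bv}^2 .
\end{equation}

\section{Trading Samples for Power Iterations}\label{sec:alg}

The algorithms rest on a dichotomy. If $s_1$ is small, a sample approximates $A$ well in absolute terms. If $s_1$ is large, then since $\Tr(A)\le1$, few eigenvalues are comparable to it, and we can multiply $A$ by all the relevant directions. A similar dichotomy was used for low-rank approximation, without samples, by Bakshi, Clarkson and Woodruff \cite{bcw22}.

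Let $\hat A$ be the average of $\bx_i\bx_i^\top$ over $T$ independent uniformly random indices, and let $\hat s=\norm{\hat A}$. Let $U$ be an orthonormal basis for the eigenvectors of $\hat A$ with eigenvalue at least $\hat s/4$. For the analysis, let $V$ be an orthonormal basis for the eigenvectors of $A$ with eigenvalue above $s_1/2$.

\begin{lemma}\label{lem:sample}
Let $\sigma>0$ and $T\ge CL/\sigma$. With probability at least $0.99$, the following hold:
\begin{itemize}
\item If $\hat s\le2\sigma$, then $\norm{\hat A-A}\le C\sqrt{\sigma L/T}$.
\item If $\hat s>2\sigma$, then $U$ has fewer than $2/\sigma$ columns, and
$\norm{(I-UU^\top)V}\le\min\left\{\frac1{20},C\sqrt{\frac{L}{s_1T}}\right\}$.
\end{itemize}
\end{lemma}
\begin{proof}
For a random column $\bx$, we have $\norm{\bx\bx^\top-A}\le1$ and $\E(\bx\bx^\top-A)^2\preceq A$. The intrinsic-dimension Bernstein inequality \cite[Theorem 7.3.1]{tropp15} therefore gives
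\[
\Pr\left(\norm{\hat A-A}\ge t\right)\le\frac8{s_1}\exp\left(-\frac{Tt^2/2}{s_1+t/3}\right)\quad\text{for }t\ge\sqrt{\frac{s_1}T}+\frac1{3T}.
\]
Let $\bar s=\max\{s_1,\sigma\}$. Since $s_1\ge\lambda$, with probability at least $0.99$ we get $\norm{\hat A-A}\le C\sqrt{\bar sL/T}\le\bar s/100$. On this event, $\hat s\le2\sigma$ implies $\bar s\le3\sigma$, which is the first claim. If $\hat s>2\sigma$, then $\bar s=s_1$, and $U$ has at most $4\Tr(\hat A)/\hat s<2/\sigma$ columns. Also $s_1/2-\hat s/4\ge s_1/5$, so the Davis--Kahan theorem gives $\norm{(I-UU^\top)V}\le5\norm{\hat A-A}/s_1$.
\end{proof}

This already shows that a \emph{single} pass of width $k$ divides the number of samples by $k$:

\begin{theorem}\label{thm:one}
If $k\le1/\lambda$, then $T^*(1,k)\le CL/(k\lambda^2)$.
\end{theorem}
\begin{proof}
Take $T=\lceil CL/(k\lambda^2)\rceil$, so that $T\ge CL/\lambda\ge CLk$, and apply Lemma~\ref{lem:sample} with $\sigma=2/k$. By \eqref{eq:ray}, it is enough to find a unit $\bw$ with $\bw^\top A\bw\ge s_1-\lambda/2$. If $\hat s\le2\sigma$, then $\norm{\hat A-A}\le\lambda/4$, so the leading eigenvector of $\hat A$ will do. Otherwise, compute $AU$ in one pass, and return the Ritz vector of $A$ on the span of $U$. The vector $\bu=UU^\top\bv_1$ has $\norm{\bu}^2\ge1/2$, and
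\[
\bu^\top(s_1I-A)\bu=(\bv_1-\bu)^\top(s_1I-A)(\bv_1-\bu)\le s_1\norm{\bv_1-\bu}^2\le CL/T\le\lambda/4 .\qedhere
\]
\end{proof}

With more passes, both cases can be improved, as shown in Algorithm~\ref{alg:main}. For large $\hat s$, we use subspace iteration. For small $\hat s$, we use $\hat A$ to precondition a shifted inverse, following the idea of \cite{gss17}, and run the Lanczos method on the result. The starting vector is obtained by one power iteration, as proposed in \cite{shamir16}. This removes all dependence on $d$.

\begin{algorithm}[H]
\caption{PCA with $T$ reads and $p$ passes of width $k$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} Integer $J$, $~\sigma=\frac{4(J+1)}{kp}$, $~\Delta=\min\left\{1,\frac{\lambda p^2}{16J^4}\right\}$, $~h=\lceil J\sqrt{\Delta/\lambda}\rceil$
\STATE Read $T$ random columns, and compute $\hat A,\hat s,U$
\IF{$\hat s>2\sigma$}
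\STATE Return the Ritz vector of $A$ on the span of $A^JU$
\ELSE
\STATE Let $M=(\hat s+3\Delta)I-\hat A$, and define the operator $\tilde R=\sum_{j=0}^J\big(M^{-1}(A-\hat A)\big)^jM^{-1}$
\STATE Let $\by=A\bg/\norm{A\bg}$, where $\bg$ is a standard Gaussian vector
\STATE Return the Ritz vector of $\tilde R$ on $\mathrm{span}\{\by,\tilde R\by,\ldots,\tilde R^h\by\}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,\frac12]$ and $L_\epsilon=\log(e/(\lambda\epsilon))$, and suppose that $p\ge CL_\epsilon^2$. For a suitable $J=\Theta(L_\epsilon)$ and any
\[
T\ge C\left(\frac{L_\epsilon^{10}}{kp^5\lambda^2}+kp\right),
\]
Algorithm~\ref{alg:main} is a $(T,p,k)$-algorithm, and its output satisfies $\inner{\bw,\bv_1}^2\ge1-\epsilon$ with probability at least $0.9$. If moreover $kp^3\ge CL_\epsilon^3/\lambda$, then the same guarantee is attained by a $(0,p,k)$-algorithm.
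\end{theorem}

The proof appears in Subsection~\ref{sub:upper}. Note that the term $kp$ is dominated by the first term whenever $kp^3\le1/\lambda$.

\section{A Matching Lower Bound}\label{sec:lower}

The exponent $5$ came from balancing two unrelated methods, so one might expect a better algorithm to improve it. Our main result rules this out.

\begin{theorem}\label{thm:lower}
Suppose that $d,n\ge C(kp+L)$ and $\lambda p^2(kp+L)\le c$. Then
\[
T^*(p,k)~\ge~c\cdot\min\left\{n,~\frac1{\lambda^2p^4(kp+L)}\right\}.
\]
This holds even if the input is promised to have a specific leading eigenvalue $s_1\le1/4$, known to the algorithm.
\end{theorem}

When $kp\ge L$, the bound is $c\min\{n,1/(kp^5\lambda^2)\}$, with no logarithmic loss. We can combine it with Theorem~\ref{thm:one} (for $p<CL^2$), Theorem~\ref{thm:upper} (for larger $p$), and the trivial bound $T^*\le n$:

\begin{corollary}\label{cor:main}
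If $d,n\ge C(kp+L)$ and $kp^3\le c/(\lambda L)$, then
\[
\frac cL\cdot\min\left\{n,\frac1{kp^5\lambda^2}\right\}~\le~T^*(p,k)~\le~CL^{11}\cdot\min\left\{n,\frac1{kp^5\lambda^2}\right\}.
\]
\end{corollary}

In particular, if $p$ and $k$ are polylogarithmic in $1/\lambda$, then $\min\{n,1/\lambda^2\}$ columns must be read, up to logarithmic factors. No choice of step size, momentum or preconditioner can reduce the $1/\lambda^2$ of VR-PCA to $1/\lambda$ while keeping its number of exact products. For large $n$ and $k=1$, reaching $T=1/\lambda$ takes about $\lambda^{-1/5}$ passes. At the other end of the range there is a sharp transition. For $p\ge CL^2$, as $kp^3$ crosses a polylogarithmic window around $1/\lambda$, the number of reads falls from about $kp$ to zero.

The proof of Theorem~\ref{thm:lower} appears in Subsection~\ref{sub:lower}. The hard instance has dimension $D\approx kp$ and $N\approx T$ distinct columns. Its covariance is $(I-H)/(4D)$, where $H\succeq0$ has a one-dimensional kernel. We take $\norm{H}\approx\sqrt{D/N}$, which is the size of the sampling error. The smallest positive eigenvalue of $H$ is about $\norm{H}/p^2$, so
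\[
\lambda\approx\frac1D\cdot\sqrt{\frac DN}\cdot\frac1{p^2}\approx\frac1{\sqrt{kp^5T}}.
\]
The difficulty is that at this scale, the columns are informative about every entry of $H$. We cannot argue that they are close to useless and fall back on a matrix-vector lower bound. Instead, we choose the distribution of $H$ so that, up to a truncation, the posterior of $\bv_1$ after $\ell$ columns and $q$ matrix-vector products has a closed form whenever
\[
\ell+2q=N/2 .
\]
To analyze a given pass, we condition on as many additional columns as this identity requires. The algorithm never sees these columns, so we can use fewer of them for each successive pass.

We emphasize that these results concern access to the data, and are not runtime bounds. An algorithm that reads all $n$ columns knows $X$. Thus, Theorem~\ref{thm:lower} does not exclude a runtime of $\tilde\Ocal(d(n+1/\lambda))$ for a method which uses its sweeps over the data for something other than multiplying by $A$.

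\section{Warm-Start and the Limits of Local Convexity}\label{sec:local}

One might suspect that Theorem~\ref{thm:lower} reflects only the cost of locating $\bv_1$ on a non-convex landscape. By \cite[Theorem 4]{shamir16}, if $\bw_0$ is a unit vector with $\norm{\bw_0-\bv_1}\le\lambda/44$, then the negative Rayleigh quotient is smooth and $\lambda$-strongly convex on an explicit convex set containing an optimum. From such a point, it is natural to hope for the $1/\lambda$ dependence of convex finite sums.

Call an algorithm \emph{$\rho$-local} if, for every $X\in\Xcal(d,n,\lambda)$ and given any unit $\bw_0$ with $\norm{\bw_0-\bv_1}\le\rho$, it returns a unit $\bw$ with $\norm{\bw-\bv_1}\le\rho/10$ with probability at least $2/3$.

\begin{theorem}\label{thm:local}
Let $0<\rho\le\sqrt\lambda/5$, and suppose that $d,n\ge CL^3kp$ and $kp^3\le c/(\lambda L^9)$. Then every $\rho$-local $(T,p,k)$-algorithm has
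\[
T\ge\frac c{L^{18}}\cdot\min\left\{n,\frac1{kp^5\lambda^2}\right\}.
\]
\end{theorem}

The radius $\rho$ can be arbitrarily small. There is no conflict with the guarantee of \cite{jz13}, which requires each summand to be convex, while here only their average is known to be. Analyses of variance reduction with non-convex summands lose a factor of $1/\lambda$ \cite{gh15,garber16}, and the theorem shows that with few passes, this loss is unavoidable for PCA. The proof appears in Subsection~\ref{sub:local}. We have not tried to optimize the powers of $L$, here or in Corollary~\ref{cor:main}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sub:upper}

We first record a variant of \cite[Lemma 1]{shamir16}.

\begin{lemma}\label{lem:start}
If $\bg$ is standard Gaussian and $\by=A\bg/\norm{A\bg}$, then $|\inner{\by,\bv_1}|\ge\sqrt\lambda/1000$ with probability at least $0.98$.
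\end{lemma}
\begin{proof}
We have $|\inner{A\bg,\bv_1}|=s_1|\inner{\bg,\bv_1}|\ge s_1/100$ with probability at least $0.99$. Since $\E\norm{A\bg}^2=\Tr(A^2)\le s_1$, we also have $\norm{A\bg}\le10\sqrt{s_1}$ with probability at least $0.99$.
\end{proof}

Let $J$ be a sufficiently large constant multiple of $L_\epsilon$, rounded up. By the assumption on $p$, we may assume $p\ge4J^2$, so $\lambda\le\Delta\le1$. Since $T\ge Ckp$, Lemma~\ref{lem:sample} applies. We assume that its event and the event of Lemma~\ref{lem:start} hold.

\paragraph{The case $\hat s>2\sigma$.} Computing $AU,\ldots,A^{J+1}U$ takes at most $(J+1)\lceil2/(\sigma k)\rceil\le J+1+p/2\le p$ passes. By Lemma~\ref{lem:sample}, $V^\top UU^\top V\succeq I/4$. So there is a $\bu$ in the span of $U$ with $\norm{\bu}\le2$ and $VV^\top\bu=\bv_1$. Then $s_1^{-J}A^J\bu=\bv_1+\be$, where $\be\perp\bv_1$ and $\norm{\be}\le2^{1-J}$. The Rayleigh quotient of this vector is at least $s_1-4^{1-J}\ge s_1-\lambda\epsilon$. The same is then true of the Ritz vector, and the claim follows from \eqref{eq:ray}.

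\paragraph{The case $\hat s\le2\sigma$.} Applying $\tilde R$ to a vector takes $J$ passes, so the total is at most
\[
1+(h+1)J\le p/4+3J\le p.
\]
We have $\norm{\hat A-A}\le\Delta$. This is trivial if $\Delta=1$, and otherwise follows from Lemma~\ref{lem:sample}, since $\sigma L/\Delta^2\le CL_\epsilon^{10}/(kp^5\lambda^2)$.

Let $R=((\hat s+3\Delta)I-A)^{-1}$. Since $\hat s+3\Delta-s_1\in[2\Delta,4\Delta]$, this matrix is positive definite, with leading eigenvector $\bv_1$ and eigengap at least $\lambda/(20\Delta^2)$. Let $F=M^{-1/2}(A-\hat A)M^{-1/2}$. Since $M\succeq3\Delta I$, we have $\norm{F}\le1/3$, and
\[
R=M^{-1/2}\sum_{j=0}^\infty F^j\,M^{-1/2},\qquad\tilde R=M^{-1/2}\sum_{j=0}^JF^j\,M^{-1/2}.
\]
Hence $0\preceq\tilde R\preceq I/(2\Delta)$ and $\norm{\tilde R-R}\le3^{-J}/\Delta$. The latter is at most $20\cdot3^{-J}/\lambda$ times the eigengap of $R$. By the choice of $J$, and the theorems of Weyl and Davis--Kahan, $\tilde R$ has eigengap at least $\gamma\norm{\tilde R}$ for $\gamma=\lambda/(20\Delta)$, and a leading eigenvector $\tilde\bv$ with $\norm{\tilde\bv-\bv_1}\le\lambda\epsilon/10^4$. In particular, $|\inner{\by,\tilde\bv}|\ge\sqrt\lambda/2000$. Since $h\sqrt\gamma\ge J/\sqrt{20}$, \eqref{eq:ray} and \eqref{eq:lanczos} give
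\[
1-\inner{\bw,\tilde\bv}^2\le C\lambda^{-2}e^{-J/\sqrt5}\le\epsilon/2,
\]
and therefore $\inner{\bw,\bv_1}^2\ge1-\epsilon$.

\paragraph{No reads.} Suppose that $kp^3\lambda\ge256J^3$, and let $\sigma'=\lambda p^2/(16J^2)$. We compute two Ritz vectors of $A$, and return the one with the larger Rayleigh quotient. It is enough to show that one of the two quotients is at least $s_1-\lambda\epsilon$.

The first uses the Krylov space of $\by$ of degree $\lfloor p/2\rfloor-2\ge p/4$, at a cost of at most $p/2$ passes. If $s_1\le\sigma'$, it succeeds by \eqref{eq:lanczos} with $\gamma=\lambda/s_1$.

The second uses the span of $A^J\Omega$, where $\Omega$ is a standard Gaussian matrix with $\lceil2/\sigma'\rceil$ columns. This costs $(J+1)\lceil2/(\sigma'k)\rceil\le p/2$ passes. If $s_1>\sigma'$, then $V^\top\Omega$ has no more rows than columns. Take $\bv_1$ as the first column of $V$, let $\bz$ be the component of the first row of $V^\top\Omega$ orthogonal to its other rows, and let $\bu=\Omega\bz/\norm{\bz}^2$. Then $VV^\top\bu=\bv_1$. Also, $\norm{\bz}^2$ is chi-squared with at least one degree of freedom, so $\norm{\bz}\ge1/100$ with probability at least $0.99$. Conditioned on $V^\top\Omega$,
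\[
\E\norm{s_1^{-J}A^J\bu-\bv_1}^2=\norm{\bz}^{-2}\sum_{i:s_i\le s_1/2}(s_i/s_1)^{2J}\le\norm{\bz}^{-2}\,2^{1-2J}/\lambda.
\]
Markov's inequality and \eqref{eq:ray} complete the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:lower}

We begin with the random matrix facts we need. The main proof then constructs the instance, computes the posterior, verifies the eigengap, and bounds the progress made by each pass.

\subsubsection{Auxiliary Lemmas}

We use the following known results.
\begin{enumerate}
\item[(F1)] If $D+\ell\le N$, then the upper-left $D\times\ell$ block $O_\ell$ of a Haar-distributed $N\times N$ orthogonal matrix has density proportional to $\det(I-O_\ell O_\ell^\top)^{(N-\ell-D-1)/2}$ on $\{\norm{O_\ell}<1\}$ \cite[Chapter 7]{eaton}.
\item[(F2)] On symmetric $r\times r$ matrices, the Jacobians of $S\mapsto S^{-1}$ and $S\mapsto BSB^\top$ are $|\det S|^{-(r+1)}$ and $|\det B|^{r+1}$. If $G$ is an $r\times N_1$ standard Gaussian matrix with $N_1\ge r$, then the Wishart matrix $W_1=GG^\top$ has density proportional to $\det(W_1)^{(N_1-r-1)/2}e^{-\Tr(W_1)/2}$. If $W_2$ is an independent Wishart matrix with $N_2\ge r$ degrees of freedom, then the eigenvalues of $(W_1+W_2)^{-1}W_1$ are distributed as those of a matrix $0\prec\Psi\prec I$ with density proportional to $\det(\Psi)^{(N_1-r-1)/2}\det(I-\Psi)^{(N_2-r-1)/2}$ \cite[Chapters 2 and 3]{muirhead}.
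\item[(F3)] For $G$ as above, all $r$ singular values lie in $\sqrt{N_1}\pm2\sqrt r$ with probability at least $1-2e^{-r/2}$ \cite{ds01}. For $x>0$, the smallest is at least $x(\sqrt{N_1}-\sqrt{r-1})$ with probability at least $1-(Cx)^{N_1-r+1}-e^{-cN_1}$ \cite[Theorem 1.1]{rv09}.
\end{enumerate}

For a Euclidean space $\mathcal S$, define a measure $\nu_{\mathcal S}$ on positive semidefinite operators with a one-dimensional kernel as follows. The null vector is uniform on the unit sphere of $\mathcal S$. The restriction to its orthogonal complement has Lebesgue measure on the positive definite cone. We write $\nu$ for $\nu_{\reals^D}$, and $\pdet$ for the product of the non-zero eigenvalues.

The next lemma restates, in terms of $\nu$, the Wishart conditioning lemma of \cite{bhsw20} in its rectangular form \cite[Lemma 4.1]{zhang26}.

\begin{lemma}\label{lem:schur}
Consider a deterministic algorithm which adaptively multiplies a $D\times D$ matrix $H$, with unit null vector $\bv$, by $q\le D-2$ orthonormal vectors. Let $Q$ be the matrix of these vectors, let $\tau=(Q,HQ)$ be the transcript, and define
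\[
H_0=HQ(Q^\top HQ)^{-1}Q^\top H,\qquad S=H-H_0 .
\]
For $\nu$-almost every $H$, the matrix $H_0$ is a well-defined function of $\tau$ with $0\preceq H_0\preceq H$, and $S$ is supported on $Q^\perp$. Moreover:
\begin{itemize}
\item For some measure $\varrho$ on transcripts, $\nu(dH)=\varrho(d\tau)\,\nu_{Q^\perp}(dS)$.
\item The null vector $\bu$ of $S$ in $Q^\perp$ is the normalized projection of $\bv$ on $Q^\perp$. Up to sign, $\bv$ is determined by $\tau$ and $\bu$.
\item $\pdet(H)=\det(Q^\top HQ)\,\pdet(S)/(1-\norm{Q^\top\bv}^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G$ be a $D\times(D-1)$ standard Gaussian matrix. The law of $GG^\top$ is rotation invariant, and its non-zero eigenvalues are those of $G^\top G$. By (F2) with $r=D-1$ and $N_1=D$, this law is a multiple of $e^{-\Tr(H)/2}\nu(dH)$.

We claim that under this law and given $\tau$, the matrix $S$ is distributed on $Q^\perp$ as $G'G'^\top$, where $G'$ is standard Gaussian of size $(D-q)\times(D-q-1)$. This holds for $q=0$. Given $\tau$, a new query in $Q^\perp$ is equivalent to a query to $S$. Choose a basis of $Q^\perp$ starting with this query, and split $G'$ into its first row $\bg^\top$ and the remaining rows $G_2$. The answer is determined by $\bg\ne0$ and $G_2\bg$. Schur complements can be taken successively, so the new one is $G_2(I-\bg\bg^\top/\norm{\bg}^2)G_2^\top$. It is independent of $(\bg,G_2\bg)$ and has the claimed law. Multiplying by $e^{\Tr(H)/2}=e^{\Tr(H_0)/2}e^{\Tr(S)/2}$ gives the first item.

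For the second item, $H\bv=0$ implies $S\bv=0$, and $SQ=0$. Conversely, $\bv$ is proportional to $\bu-Q(Q^\top HQ)^{-1}(HQ)^\top\bu$.

For the third, the $Q^\perp$ diagonal block of the adjugate $\adj(H)$ equals $\det(Q^\top HQ)\adj(S|_{Q^\perp})$. This holds for invertible $H$ by block inversion, and in general by continuity. Take traces, and use $\adj(H)=\pdet(H)\bv\bv^\top$.
\end{proof}

\begin{lemma}\label{lem:angular}
Let $\Theta$ be an $m\times m$ matrix with $\eta I\preceq\Theta\preceq64\eta I$ for some $\eta>0$. Let $P$ be an orthogonal projection of rank at most $\kappa$, where $\kappa\ge1$, and let $\alpha$ be a function from the unit sphere to $[0,1)$. If $\bu$ has density proportional to
\[
(1-\alpha(\bu))^{-\kappa/2}\,(\bu^\top\Theta^{-1}\bu)^{-(m+\kappa)/2}
\]
on the sphere, then $\E\left[\norm{P\bu}^2\,\mathbf 1\{\alpha(\bu)\le1/2\}\right]\le768\,\kappa/m$.
\end{lemma}
\begin{proof}
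Let $\bz$ be uniform on the sphere, and let $\pi$ be the law of $\Theta^{1/2}\bz/\norm{\Theta^{1/2}\bz}$. This is the direction of a Gaussian vector with covariance $\Theta$, so its density is proportional to $(\bu^\top\Theta^{-1}\bu)^{-m/2}$. Relative to $\pi$, the density of $\bu$ is proportional to
\[
\left((1-\alpha(\bu))\cdot\eta\,\bu^\top\Theta^{-1}\bu\right)^{-\kappa/2}.
\]
This function is at least $1$ everywhere, and at most $128^{\kappa/2}$ where $\alpha\le1/2$. So the normalized relative density is also at most $128^{\kappa/2}$ there.

Let $P'$ project on the range of $\Theta^{1/2}P$. Then $\norm{P\Theta^{1/2}\bz}^2/\norm{\Theta^{1/2}\bz}^2\le64\norm{P'\bz}^2$. Writing $\bz=\bg/\norm{\bg}$ for a standard Gaussian $\bg$, we have $m\norm{P'\bz}^2=\E[\norm{P'\bg}^2\mid\bz]$. By Jensen's inequality,
\[
\E_\pi\, e^{m\norm{P\bu}^2/256}\le\E\, e^{\norm{P'\bg}^2/4}\le2^{\kappa/2}.
\]
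Thus $\xi=\norm{P\bu}^2\mathbf 1\{\alpha\le1/2\}$ satisfies $\E\, e^{m\xi/256}\le1+16^\kappa\le e^{3\kappa}$. Applying Jensen's inequality again gives the result.
\end{proof}

\subsubsection{Main Proof}

\subsubsection*{Part I: Constructing the Instance}

We fix sufficiently large integer constants $C_0,C_1,C_2$, in this order, and let
\[
\kappa=k+\lceil L/p\rceil,\qquad D=C_0\kappa p.
\]
Note that $kp+L\le\kappa p\le2(kp+L)$. Let $N$ be an even integer, to be chosen in Part V, with
\begin{equation}\label{eq:N}
C_2D\le N\le e^{D/8}/100 .
\end{equation}
Define
\[
\eta=C_1\sqrt{D/N}\le\frac18,\qquad\beta=\frac12+3\eta,\qquad b=\frac{N/2+D+\kappa-1}2 .
\]
Let $O$ consist of the first $D$ rows of a Haar-distributed $N\times N$ orthogonal matrix. Let $\mu$ be the $\sigma$-finite measure on pairs $(H,O)$ given by the product of the law of $O$ with
\begin{equation}\label{eq:prior}
\pdet(H)^{\kappa/2}\,\det(I-H)^{(N-D-1)/2}\,\det(\beta I-H)^{-b}\,\mathbf 1\{H\prec\beta I\}\,\nu(dH).
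\end{equation}
The set $\Tcal=\{\norm{H}\le\eta\}$ has finite positive measure, since the density is positive and bounded on it. The hard distribution is
\[
\Pr(\cdot)=\mu(\cdot\cap\Tcal)/\mu(\Tcal),\qquad Z=(I-H)^{1/2}O,\qquad X=\sqrt{\frac N{4D}}\,Z .
\]
Then $A=XX^\top/N=(I-H)/(4D)$. So $s_1=1/(4D)$, the leading eigenvector is the null vector $\bv$ of $H$, and products with $A$ are equivalent to products with $H$. We will do the exact computations under $\mu$, and transfer them to $\Pr$ afterwards.

Let $Z_\ell$ be the first $\ell\le N/2$ columns of $Z$, and define
\[
E_\ell=Z_\ell Z_\ell^\top-(1-\beta)I,\qquad a_\ell=(N-\ell-D-1)/2 .
\]
By (F1) and a linear change of variables, the density of $Z_\ell$ given $H$ is a constant times
\[
\det(I-H)^{-(N-D-1)/2}\det(I-H-Z_\ell Z_\ell^\top)^{a_\ell},
\]
on the set where $Z_\ell Z_\ell^\top\prec I-H$. The first factor cancels with \eqref{eq:prior}. Hence the joint measure of $(H,Z_\ell)$ under $\mu$ is proportional to
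\begin{equation}\label{eq:joint}
\pdet(H)^{\kappa/2}\,\det(\beta I-E_\ell-H)^{a_\ell}\,\det(\beta I-H)^{-b}\,\nu(dH)\,dZ_\ell,
\end{equation}
on the set where $H\prec\beta I$ and $H\prec\beta I-E_\ell$.

Now consider an algorithm with at most $N/4$ reads and $p$ passes of width $k\le\kappa$. To bound its success probability under $\Pr$, we may assume it is deterministic. Given $H$, the columns of $X$ are exchangeable, and the answers to passes depend only on $H$. Therefore, answering the $j$-th distinct read with the $j$-th column does not change the joint law of $H$ and the output. We may thus assume that the algorithm receives the first $\lfloor N/4\rfloor$ columns at the start, and reads nothing else. By orthogonalizing and adding queries, we may also assume that each pass consists of exactly $\kappa$ orthonormal vectors, orthogonal to the earlier ones. We extend the algorithm arbitrarily so that it has this form on all inputs.

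\subsubsection*{Part II: Computing the Posterior}

Fix $t\in\{0,\ldots,p\}$, and let
\[
q=\kappa t,\qquad m=D-q,\qquad\ell=\ell_t=N/2-2q .
\]
We have $m\ge D/2$ and $\ell\ge N/2-D\ge N/4$. Let $\Fcal_t$ be the $\sigma$-field generated by $Z_\ell$ and the first $t$ passes. It contains everything the algorithm knows at that time. (These $\sigma$-fields are not nested, and we will not need them to be.)

For fixed $Z_\ell$, the algorithm is a deterministic matrix-vector algorithm, so Lemma~\ref{lem:schur} applies to its first $t$ passes. Let $Q,H_0,S,\bu$ be as in that lemma. By its first item, the conditional law of $S$ given $\Fcal_t$ under $\mu$ is obtained by normalizing the density in \eqref{eq:joint} with respect to $\nu_{Q^\perp}$. The next lemma shows in particular that the normalizing integral is finite when $E_\ell\succ0$, which is the only case we use.

Let $Y=\beta I-H_0$. On the support of \eqref{eq:joint}, $Y-E_\ell\succ S\succeq0$. When $E_\ell\succ0$, define the positive definite operator
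\[
\Theta=\text{the compression of }~(Y-E_\ell)^{-1}-Y^{-1}~\text{ to }Q^\perp .
\]
Let $\Gamma$ be a $D\times(m-1)$ orthonormal basis for the complement of $\bu$ in $Q^\perp$, and write
\[
S'=\Gamma^\top S\Gamma,\qquad B=\Gamma^\top(Y-E_\ell)^{-1}\Gamma,\qquad B_0=\Gamma^\top Y^{-1}\Gamma,\qquad\Theta_\bu=B-B_0 .
\]

\begin{lemma}\label{lem:post}
Under $\mu$, conditioned on $\Fcal_t$ and on the event $E_\ell\succ0$, the following hold:
\begin{itemize}
\item The density of $\bu$ on the unit sphere of $Q^\perp$ is proportional to
\[
(1-\norm{Q^\top\bv}^2)^{-\kappa/2}\,(\bu^\top\Theta^{-1}\bu)^{-(m+\kappa)/2}.
\]
\item Given $\bu$, the matrix $\Psi=\Theta_\bu^{1/2}(S'^{-1}-B_0)^{-1}\Theta_\bu^{1/2}$ has density proportional to $\det(\Psi)^{\kappa/2}\det(I-\Psi)^{a_\ell}$ on $0\prec\Psi\prec I$.
\end{itemize}
\end{lemma}
\begin{proof}
Substitute $H=H_0+\Gamma S'\Gamma^\top$ in \eqref{eq:joint}. We have
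\[
\det(Y-E_\ell-S)=\det(Y-E_\ell)\det(I-BS'),\qquad\det(Y-S)=\det(Y)\det(I-B_0S').
\]
Since $E_\ell\succ0$, the two constraints reduce to $S\prec Y-E_\ell$, that is, to $S'^{-1}\succ B$. We use the third item of Lemma~\ref{lem:schur}, and drop the $\Fcal_t$-measurable factors. The conditional measure of $(\bu,S')$ is then
\begin{equation}\label{eq:cond}
(1-\norm{Q^\top\bv}^2)^{-\kappa/2}\,\det(S')^{\kappa/2}\det(I-BS')^{a_\ell}\det(I-B_0S')^{-b}\,dS'\,d\bu,
\end{equation}
where the first factor does not depend on $S'$.

For fixed $\bu$, change variables to $M=(S'^{-1}-B_0)^{-1}$, which ranges over $0\prec M\prec\Theta_\bu^{-1}$. Let $\delta=\det(S')/\det(M)$. Since $S'^{-1}-B=M^{-1}-\Theta_\bu$, and by (F2) with $r=m-1$,
\[
\det(I-B_0S')=\delta,\qquad\det(I-BS')=\delta\det(I-\Theta_\bu M),\qquad dS'=\delta^m\,dM .
\]
Also $\det(S')=\delta\det(M)$, so the total power of $\delta$ in \eqref{eq:cond} is
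\[
\frac\kappa2+a_\ell-b+m=\frac\kappa2+\frac{N/2+2q-D-1}2-\frac{N/2+D+\kappa-1}2+D-q=0 .
\]
This cancellation is the reason for our choice of $b$ and $\ell$. What remains is
\[
(1-\norm{Q^\top\bv}^2)^{-\kappa/2}\det(M)^{\kappa/2}\det(I-\Theta_\bu M)^{a_\ell}\,dM\,d\bu .
\]
In terms of $\Psi=\Theta_\bu^{1/2}M\Theta_\bu^{1/2}$, and again by (F2), this equals
\[
(1-\norm{Q^\top\bv}^2)^{-\kappa/2}\det(\Theta_\bu)^{-(m+\kappa)/2}\,d\bu~\cdot~\det(\Psi)^{\kappa/2}\det(I-\Psi)^{a_\ell}\,d\Psi .
\]
Finally, $\Theta_\bu$ is the compression of $\Theta$ to $\bu^\perp$, so $\det(\Theta_\bu)=\det(\Theta)\,\bu^\top\Theta^{-1}\bu$ by Cramer's rule. Both factors above are bounded functions on bounded domains, so the measure is finite.
\end{proof}

\subsubsection*{Part III: The Truncation and the Eigengap}

Let $O_\ell$ be the first $\ell$ columns of $O$. Let $\Hcal$ be the event that every column of $O$ has squared norm at most $4D/N$, and that $\norm{O_\ell O_\ell^\top-I/2}\le\eta$ for all $\ell\in[N/2-D,N/2]$. Define also
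\[
\Gcal_t=\left\{\eta I\preceq E_{\ell_t}\preceq4\eta I,~\norm{H_0}\le\eta\right\}\in\Fcal_t,\qquad\Ecal=\{E_{N/2}\succeq\eta I\}\in\Fcal_0,
\]
where $H_0$ refers to the first $t$ passes.

\begin{lemma}\label{lem:events}
We have $\Pr(\Hcal)\ge0.98$. For every $t$, it holds that $\Tcal\cap\Hcal\subseteq\Gcal_t\subseteq\Ecal$, and that $\eta I\preceq\Theta\preceq64\eta I$ on $\Gcal_t$.
\end{lemma}
\begin{proof}
Write $O=(GG^\top)^{-1/2}G$ for a $D\times N$ standard Gaussian matrix $G$. Apply the first bound in (F3) to the first $N/2-D$, $N/2$ and $N$ columns of $G$. With probability at least $1-6e^{-D/2}$, this gives $GG^\top\succeq(N/2)I$, and $\norm{O_\ell O_\ell^\top-I/2}\le C\sqrt{D/N}\le\eta$ at both endpoints of the range of $\ell$. Intermediate values follow by monotonicity. By the chi-squared tail bound and \eqref{eq:N}, all columns of $G$ have squared norm at most $2D$, except with probability $Ne^{-D/8}\le0.01$. Hence $\Pr(\Hcal)\ge0.98$.

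On $\Tcal\cap\Hcal$, the eigenvalues of $Z_\ell Z_\ell^\top$ lie in $[\frac12-2\eta,\frac12+\eta]$, and $H_0\preceq H\preceq\eta I$. Since $1-\beta=\frac12-3\eta$, this gives the first inclusion. The second holds because $E_{N/2}\succeq E_\ell$. For the last claim, use the identity
\[
(Y-E_\ell)^{-1}-Y^{-1}=\int_0^1(Y-xE_\ell)^{-1}E_\ell\,(Y-xE_\ell)^{-1}dx,
\]
and note that $I/4\preceq Y-xE_\ell\preceq I$ on $\Gcal_t$.
\end{proof}

\begin{lemma}\label{lem:gap}
We have $\mu(\Ecal)\le\mu(\Tcal)/0.99$. Moreover, for a numerical constant $c_1\in(0,1]$, with probability at least $0.96$ under $\Pr$, all columns of $X$ have norm at most $1$ and
\[
s_1-s_2\ge\frac{c_1}{p^2\sqrt{DN}}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:post} with $t=0$. Then $B_0=\beta^{-1}I$, and the eigenvalues of $S'$ are the non-zero eigenvalues of $H$. The law of $\Psi$ is that of (F2), with $r=D-1$, $N_1=D+\kappa$ and $N_2=N/2-1$. By (F3), with probability at least $0.99$, the eigenvalues of $W_1$ lie in $[c\kappa^2/D,CD]$, and those of $W_1+W_2$ lie in $[N/4,N]$. So on $\Ecal$, with conditional probability at least $0.99$,
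\begin{equation}\label{eq:psi}
\frac{c\kappa^2}{DN}I\preceq\Psi\preceq\frac{CD}NI,
\end{equation}
where $c,C$ do not depend on $C_1$.

On $\Ecal$, we have $\Theta=(\beta I-E_{N/2})^{-1}-\beta^{-1}I\succeq\eta I$. With $M=\Theta_\bu^{-1/2}\Psi\Theta_\bu^{-1/2}$ as before, \eqref{eq:psi} implies
\[
S'\preceq M\preceq\frac{CD}{N\eta}I=\frac C{C_1^2}\,\eta I\preceq\eta I .
\]
Therefore $\mu(\Tcal)\ge0.99\,\mu(\Ecal)$.

On $\Gcal_0$, we also have $\Theta\preceq64\eta I$. There, \eqref{eq:psi} implies $M\succeq\gamma I$ for $\gamma=c\kappa^2/(DN\eta)\le1$, and so $S'^{-1}=M^{-1}+\beta^{-1}I\preceq(3/\gamma)I$. The eigengap of $A$ is then at least
\[
\frac\gamma{12D}=\frac{c\,(\kappa/D)^2}{12\,C_1\sqrt{DN}}\ge\frac{c_1}{p^2\sqrt{DN}} .
\]
The probability that $\Hcal$ holds and \eqref{eq:psi} fails is at most $0.01\,\mu(\Ecal)/\mu(\Tcal)\le0.02$. On $\Hcal$, the columns of $X$ have norm at most $1$, and the lemma follows.
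\end{proof}

\subsubsection*{Part IV: Bounding the Progress of the Algorithm}

We track the mass of $\bv$ inside the span of the queries, as done for a Wishart matrix without samples in \cite[Lemma 4.5]{zhang26}. For $t<p$, let $P_t$ be the projection on the vectors queried in pass $t+1$. Let $P_p$ be the projection, of rank at most one, on the component of the output $\bw$ orthogonal to all queries. Each $P_t$ is $\Fcal_t$-measurable. Let $\bu_t$ be the vector $\bu$ of Part II at time $t$, and define
\[
\alpha_t=\sum_{j<t}\norm{P_j\bv}^2,\qquad\xi_t=\norm{P_t\bu_t}^2\,\mathbf 1\{\alpha_t\le1/2\}.
\]
For $t\le p$, $\alpha_t$ is the quantity $\norm{Q^\top\bv}^2$ at time $t$, and
\[
\alpha_{t+1}-\alpha_t=(1-\alpha_t)\norm{P_t\bu_t}^2\le\norm{P_t\bu_t}^2 .
\]
If $\inner{\bw,\bv}^2\ge1/2$, then $\alpha_{p+1}\ge1/2$. Summing the increments until $\alpha_t$ first reaches $1/2$, we get $\sum_{t=0}^p\xi_t\ge1/2$.

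On $\Gcal_t$, Lemmas~\ref{lem:post} and~\ref{lem:events} show that the conditional law of $\bu_t$ satisfies the hypotheses of Lemma~\ref{lem:angular}. Using $m\ge D/2$, the inclusions of Lemma~\ref{lem:events}, and Lemma~\ref{lem:gap}, the expectation under $\Pr$ satisfies
\[
\E[\xi_t\mathbf 1_\Hcal]\le\frac1{\mu(\Tcal)}\int_{\Gcal_t}\xi_t\,d\mu\le\frac{1536\,\kappa}D\cdot\frac{\mu(\Ecal)}{\mu(\Tcal)}\le\frac{1600\,\kappa}D .
\]
By Markov's inequality, for $C_0\ge10^5$,
\begin{equation}\label{eq:fail}
\Pr\left(\inner{\bw,\bv}^2\ge\frac12\right)\le0.02+\frac{3200\,\kappa(p+1)}D\le0.02+\frac{6400}{C_0}\le0.1 .
\end{equation}

\subsubsection*{Part V: Choosing the Parameters}

Let $N$ be the largest even integer not exceeding
\[
\min\left\{n,~\frac{c_1^2}{4\lambda^2p^4D}\right\}.
\]
The assumptions of the theorem ensure that $d\ge D$ and $N\ge C_2D$. Also, $N\le\lambda^{-2}\le e^{2L}\le e^{D/8}/100$, since $D\ge C_0L$. So \eqref{eq:N} holds, and the eigengap in Lemma~\ref{lem:gap} is at least $2\lambda$.

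To obtain a $d\times n$ matrix, repeat each column of $X$ exactly $\lfloor n/N\rfloor$ times, and pad with zero rows and columns. This multiplies $A$ by a known factor in $[1/2,1]$. The resulting matrix has a known $s_1\le1/4$, and belongs to $\Xcal(d,n,\lambda)$ with probability at least $0.96$. Each read or pass on it can be simulated by at most one read or pass on $X$. Restricting the output to the first $D$ coordinates and normalizing can only increase its overlap with $\bv$.

Thus, a $(T,p,k)$-algorithm that solves PCA with $T\le N/4$ would succeed under $\Pr$ with probability at least $0.96\cdot\frac23$, contradicting \eqref{eq:fail}. Hence $T^*(p,k)>N/4$, which proves the theorem.

\subsection{Proof of Theorem~\ref{thm:local}}\label{sub:local}

We show that a local algorithm can solve shifted linear systems, and hence solve PCA with no warm start. The second step is the usual shift-and-invert reduction \cite{gh15,garber16}, which was used to transfer lower bounds in \cite{bhsw20}.

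Let $n'=\lfloor n/2\rfloor$, and let $X\in\Xcal(d-1,n',4\lambda)$ have a known $s_1\le1/4$. Define $\theta=s_1+4\lambda\le1/2$ and $K=\theta I-A$, so that $4\lambda I\preceq K\preceq\theta I$.

\begin{lemma}\label{lem:embed}
Given $\bb$ such that $\bz=K^{-1}\bb$ has norm at most $\rho$, one call to a $\rho$-local $(T,p,k)$-algorithm yields a vector within $\rho/4$ of $\bz$, with probability at least $2/3$. The call uses at most $T$ reads and $p$ passes on $X$.
\end{lemma}
\begin{proof}
Let $\by=(\sqrt\theta,\bb/\sqrt\theta)\in\reals^d$. Since $\norm{\bb}\le\theta\rho$, we have $\norm{\by}\le1$. Form a $d\times n$ matrix from the $n'$ columns $(0,\bx_i)$, from $n'$ copies of $\by$, and from one zero column if $n$ is odd. Access to this matrix can be simulated by access to $X$. Its covariance is $n'/n\ge1/3$ times
\[
A'=\begin{pmatrix}0&0\\0&A\end{pmatrix}+\by\by^\top=\begin{pmatrix}\theta&\bb^\top\\\bb&A+\bb\bb^\top/\theta\end{pmatrix}.
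\]
The leading eigenvalue $\theta'$ of $A'$ is at least $\theta$, and by interlacing the second is at most $s_1$. So the new matrix belongs to $\Xcal(d,n,\lambda)$.

Since $A'$ is a rank-one update, its leading eigenvector is proportional to $(\theta'I-\mathrm{diag}(0,A))^{-1}\by$, and hence to $(1,\bz')$, where
\[
\bz'=\frac{\theta'}\theta(\theta'I-A)^{-1}\bb=f(A)\bz,\qquad f(s)=\frac{\theta'(\theta-s)}{\theta(\theta'-s)}=1-\frac{s(\theta'-\theta)}{\theta(\theta'-s)} .
\]
On $[0,s_1]$ we have $0<f\le1$, so $\norm{\bz'}\le\rho$. The first row of the eigenvalue equation gives $\theta'-\theta=\inner{\bb,\bz'}\le\rho^2$. Therefore $1-f\le\rho^2/(4\lambda)\le1/100$, and $\norm{\bz'-\bz}\le\rho/100$.

The unit eigenvector $(1,\bz')/\sqrt{1+\norm{\bz'}^2}$ is within $\rho$ of $(1,\mathbf 0)$, which is thus a valid warm start. Its last $d-1$ coordinates are within $\rho^3/2\le\rho/50$ of $\bz'$. So when the local algorithm succeeds, the last $d-1$ coordinates of its output are within $\rho/10+\rho/50+\rho/100\le\rho/4$ of $\bz$.
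\end{proof}

Repeat this call $CL$ times independently, and take any point within $\rho/4$ of more than half of the answers. By Hoeffding's inequality, $\bz$ is itself such a point except with probability $e^{-C'L}$, where $C'$ can be made as large as we wish. Two majorities share an answer, so the chosen point is then within $\rho/2$ of $\bz$.

Next, let $\bb$ be arbitrary, and suppose we have a vector $\tilde\bz$ and a bound $r\ge\norm{K^{-1}\bb-\tilde\bz}$. One pass computes the residual $(\rho/r)(\bb-K\tilde\bz)$. Apply the procedure above to this residual, multiply the result by $r/\rho$, and add it to $\tilde\bz$. The error is now at most $r/2$. Starting from $\tilde\bz=\mathbf 0$ and $r=\norm{\bb}/(4\lambda)$, we can therefore compute $4\lambda K^{-1}\bb$ up to error $2^{-J-1}\norm{\bb}$ in $J+1$ such steps.

The matrix $4\lambda K^{-1}$ has eigenvalue $1$ on $\bv_1$, and its other eigenvalues lie in $[0,1/2]$. Start from the vector $\by_0$ given by Lemma~\ref{lem:start}, and apply this matrix approximately $J$ times. All iterates have norm at most $2$, and the last one satisfies
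\[
\norm{\by_J-\inner{\by_0,\bv_1}\bv_1}\le(J+1)2^{-J}\le\sqrt\lambda/10^4
\]
for a suitable $J=\Theta(L)$. When $|\inner{\by_0,\bv_1}|\ge\sqrt\lambda/1000$, the normalized $\by_J$ has squared overlap at least $1/2$ with $\bv_1$. A union bound over the $\Ocal(L^2)$ steps shows that all of this succeeds with probability at least $0.9$.

We have obtained a $(CL^3T,\,CL^3p,\,k)$-algorithm which solves PCA on $\Xcal(d-1,n',4\lambda)$ when $s_1\le1/4$ is known. Under the assumptions of Theorem~\ref{thm:local}, Theorem~\ref{thm:lower} applies to it, and gives
\[
CL^3T\ge c\cdot\min\left\{n,\frac1{k(L^3p)^5\lambda^2}\right\},
\]
from which the theorem follows.

\end{document}
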